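# The optimal step sizes and inertial parameters of forward–backward splitting for the variational inclusion problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be $L$-inverse strongly monotone and $B$ maximal monotone on a real Hilbert space, and let $A+B$ have a zero. We study the inertial forward–backward method with positive step sizes and nonnegative inertial parameters, started at rest and run without viscosity or error terms. For every $N$ we determine the smallest worst-case value of $\operatorname{dist}(0,(A+B)x_N)$, relative to the initial distance to a solution. The unique optimal choice is to use no inertia and one constant step $h_NL$, where $h_N\to4/3$. A single linear problem in the plane defeats every other choice, even one made with full knowledge of that problem. In particular, the steps alternating around $L$ that Tianchai recommended lose asymptotically a factor of at least $32/27$ in the squared residual. We also find the exact optimal bound for the best iterate when each step is followed by a nonexpansive mapping that fixes a solution. This bound is asymptotically $\sqrt e$ times larger.

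**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** Variational inclusion; Forward–backward splitting; Inertial method; Optimal step size; Worst-case rate

## 1 Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be $L$-inverse strongly monotone, and let $B:H\to2^H$ be maximal monotone. We consider the variational inclusion
$$0\in Ax^*+Bx^*,\tag{1.1}$$
which we assume to be solvable. For every $\lambda>0$, its solutions are the fixed points of
$$T_\lambda=(I+\lambda B)^{-1}(I-\lambda A).$$
Iterating these mappings gives the forward–backward method [2, 3].

Tianchai [1] studied the scheme
$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=S\bigl(\alpha_nf(x_n)+(1-\alpha_n)(I+\lambda_nB)^{-1}(y_n-\lambda_nAy_n+e_n)\bigr),$$
where $S$ is nonexpansive, $f$ is a contraction, and the $e_n$ are errors. The experiments in [1] compare nine step-size rules. On their basis, [1, Remark 4.11] recommends inertia together with the alternating steps
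$$\lambda_n=L\pm\frac{(-1)^nL}{n+1},\qquad n\ge1.\tag{1.2}$$
This raises a question: **which step sizes and inertial parameters are really the best, and how does the outer mapping $S$ affect the answer?**

To isolate these parameters, we remove the viscosity term and the errors, and we start at rest. Thus $x_{-1}=x_0$ and
$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad w_n=T_{\lambda_n}y_n,\qquad x_{n+1}=Sw_n,\qquad n\ge0.\tag{1.3}$$
For $S=I$, this is the inertial forward–backward method of Lorenz and Pock [4]. We allow all $\lambda_n>0$ and all $\theta_n\ge0$, with no upper bounds. Accuracy is measured by the residual
$$R(x)=\operatorname{dist}(0,Ax+Bx),$$
whose definition involves no step size.

In convex minimization, both inertia [5] and nonconstant steps [6] improve the worst-case rate for the objective values. For monotone inclusions, the order $N^{-1/2}$ of the residual under constant steps goes back to Brézis and Lions [7]; see also Davis and Yin [8]. Gu and Yang [9] found the exact constant for the proximal point method with a constant step. The closest earlier result is the following theorem of Lieder, whose case $\beta=1/2$ is the bound of Gu and Yang.

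**Theorem L** ([10, Theorem 4.9]). *Let $U:H\to H$ be nonexpansive with a fixed point $x^*$, and let $x_{k+1}=(1-\beta)x_k+\beta Ux_k$. If $n\ge1$ and $\frac12\le\beta\le\frac12\bigl(1+\sqrt{n/(n+1)}\bigr)$, then*
$$\|x_n-Ux_n\|^2\le\frac1{n+1}\Bigl(\frac n{n+1}\Bigr)^n\frac{\|x_0-x^*\|^2}{\beta(1-\beta)}.$$

Since $T_\lambda$ is averaged for $\lambda<2L$, Theorem L gives upper bounds for constant steps. It says nothing about variable steps or inertia. Other exact analyses of splitting methods concern convex minimization [11, 12] or one-step contraction factors under strong monotonicity [13]. To our knowledge, the optimal parameters of (1.3) have not been determined before.

In this paper we determine optimal parameters for every number $N$ of steps. For $S=I$, the best possible guarantee is
$$R(x_N)\le\frac{\tau_N}{L}\|x_0-x^*\|,\qquad \tau_N^2\sim\frac{27}{16eN}.$$
It is achieved only without inertia and with a constant step $h_NL$, where $h_N\to4/3$. The numbers $h_N$ and $\tau_N$ come from two explicit polynomial equations. The lower bound holds on one fixed problem, so it also covers line searches and all other adaptive rules.

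We then apply the same estimates to a general nonexpansive $S$ that fixes a solution of (1.1), and obtain the exact optimal guarantee for $\min_{n<N}R(w_n)$. Finally, we compare the steps (1.2) with the constant step $4L/3$.

Our upper bound is a weighted sum of monotonicity inequalities, in the manner of performance estimation [13, 14]. As in [9, 10], it uses pairs of consecutive iterates and pairs consisting of an iterate and a solution. Testing monotone operators on complex multiplications is also an established idea [7, 9, 15]. The new ingredients are the certificate for two operators and an invariance argument that controls arbitrary nonnegative inertia.

## 2 Preliminaries

The operator $A$ is $L$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge L\|Ax-Ay\|^2$ for all $x,y\in H$. Replacing $(A,B,\lambda_n)$ by $(LA,LB,\lambda_n/L)$ leaves (1.3) unchanged and multiplies $R$ by $L$. We therefore take $L=1$ in the proofs.

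**Lemma 2.1** (see [16]). *If $0<\lambda<2L$, then $I-\lambda A$ is nonexpansive, and $T_\lambda=(1-\beta)I+\beta U$ with $U$ nonexpansive and $\beta=2L/(4L-\lambda)$.*

For $0<\rho<1$ and $r>\rho$, put $\varepsilon=1-\rho$ and
$$h=\frac{2(r+\varepsilon)}{r+1},\qquad M=\frac{(r+1)(r-\rho)}{\varepsilon(r+\rho)},\qquad \gamma=\frac{\varepsilon(r+1)(r+\rho)}{2\rho rh}.\tag{2.1}$$
Here $h$ will be the step size and $M$ the number of steps. We also use the abbreviations
$$\delta=\frac{r+1}M=\varepsilon\,\frac{r+\rho}{r-\rho}>\varepsilon,\qquad \eta=\frac{\varepsilon}{r+\rho},\qquad K=\frac{rh}{2\varepsilon}.$$
We call the pair $(\rho,r)$ *admissible* if
$$(r+\varepsilon)(r^2-\rho)=\rho r(r+\rho)\tag{2.2}$$
and either (a) $\rho\ge\frac12$, or (b) $M=1$ and $\frac13<\rho<\frac25$. Note that (2.2) implies $r^2>\rho$.

**Lemma 2.2.**

(i) *For $\rho\in[\frac12,1]$, equation (2.2) has exactly one positive root $r$. It depends continuously on $\rho$, satisfies $1\le r\le2\rho$, and equals $2$ at $\rho=1$.*

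(ii) *For every integer $N\ge1$ there is an admissible pair with $M=N$.*

(iii) *Every admissible pair satisfies*
$$h=1+\frac{\rho^2}{r^2-\rho},\qquad r(M\varepsilon+\varepsilon+\eta)=r+\varepsilon,\tag{2.3}$$
$$K\le r\Bigl(M+\frac{\delta-\varepsilon}{1+\delta-\varepsilon}\Bigr).\tag{2.4}$$

(iv) *A pair of type (a) satisfies $\delta\ge3\varepsilon$ and $M\varepsilon\le1<(M+1)\varepsilon$. In particular, $M>1$.*

*Proof.* The left side of (2.2) minus its right side is
$$F(r)=r^3+(1-2\rho)r^2-\rho(1+\rho)r-\rho\varepsilon.$$

(i) The function $F(r)/r^2$ has positive derivative for $r>0$. Moreover, $F(1)=2-4\rho\le0$ and $F(2\rho)=\rho\varepsilon(2\rho-1)\ge0$. The assertions follow.

(ii) Along the curve in (i), $M=4/3$ at $\rho=\frac12$, and $M\to\infty$ as $\rho\to1$. This covers $N\ge2$. The equation $M=1$ is equivalent to $r^2=1-\varepsilon^2$. For this $r$,
$$F(r)/\rho=r(1-2\rho)+2\varepsilon^2-1.$$
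This equals $(\sqrt5-1)/9$ at $\rho=\frac13$ and $-3/25$ at $\rho=\frac25$, so a pair of type (b) exists.

(iii) and (iv). Expansion gives
$$(r+1)\bigl[(h-1)(r^2-\rho)-\rho^2\bigr]=F(r)=(r+\rho)\bigl[r(M\varepsilon+\varepsilon+\eta)-r-\varepsilon\bigr],$$
which proves (2.3).

For type (a), the bound $r\le2\rho$ gives $\delta\ge3\varepsilon$, and so $M\varepsilon=(r+1)\varepsilon/\delta\le1$. By (2.3), $(M+1)\varepsilon=1+\varepsilon/r-\eta>1$. Since $\varepsilon\le\frac12$, we get $M>1$ and
$$\varepsilon\Bigl(M+\frac{\delta-\varepsilon}{1+\delta-\varepsilon}\Bigr)>1-\frac{\varepsilon}{1+2\varepsilon}\ge\frac34\ge1-\frac{\rho}{r+1}=\frac h2.$$
This is (2.4).

For type (b), we have $r^2-\rho=\rho\varepsilon$, so $h=1/\varepsilon$. As $\frac35<\varepsilon<\frac23$, it follows that $K/r=1/(2\varepsilon^2)<\frac32$ and $\delta-\varepsilon=1+r-\varepsilon>1$. Again (2.4) holds. ∎

Each admissible pair defines a problem in the plane. Put
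$$\sigma=\sqrt{\frac{\rho\varepsilon}{r^2-\rho}},\qquad a=\frac{\varepsilon+ir\sigma}h,\qquad b=\frac{i\sigma}h,\qquad c=a+b,\qquad \mu(\lambda)=\frac{1-\lambda a}{1+\lambda b}.$$
We write $\mu=\mu(h)$, $m=1/\mu-1$ and $\omega=1-2a$.

**Lemma 2.3.** *For an admissible pair, the following hold.*

(i) *$|a|^2=\operatorname{Re}a$, $|c|^2=\gamma$, and for real $\lambda$,*
$$|\mu(\lambda)|^2=\rho+\frac{\varepsilon(1-\lambda/h)^2}{1+\lambda^2|b|^2}.\tag{2.5}$$

(ii) *$\mu\notin\mathbb R$, $\ \mu\bar\mu=\rho$, $\ \mu+\bar\mu=1+\rho-\delta$, and $\omega=\eta+M\varepsilon\mu/\rho$.*

(iii) *$r\omega(Mm-1)=2Kc=(r+\varepsilon)(Mm+r/\rho)$.*

(iv) *$r\omega(r+1+\rho-\mu)=(r+\varepsilon)(r+\bar\mu)\mu/\rho$, and $(1-hb)(r+\bar\mu)=r+\rho$.*

*Proof.* (i) By (2.3), $h^2|a|^2=\varepsilon^2+r^2\sigma^2=\varepsilon h$, so $|a|^2=\operatorname{Re}a$. Next,
$$h^2|c|^2=\frac{\varepsilon(r+\rho)^2}{r^2-\rho},\qquad h(r^2-\rho)=\frac{2\rho r(r+\rho)}{r+1},$$
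the second equality by (2.2). Hence $|c|^2=\gamma$. Finally, $h^2(|a|^2-\rho|b|^2)=\varepsilon^2+\rho\varepsilon=\varepsilon$. Thus $|1-\lambda a|^2-\rho|1+\lambda b|^2=\varepsilon(1-\lambda/h)^2$, which is (2.5).

(ii) By (2.5), $|\mu|^2=\rho$. Cross-multiplication verifies
$$m=\frac{\varepsilon+i(r+1)\sigma}{\rho-ir\sigma}=\frac{\varepsilon}{r-\rho}\Bigl(\frac i\sigma-1\Bigr).$$
So $\mu$ is not real, and $\mu+\bar\mu=2\rho(1+\operatorname{Re}m)=1+\rho-\delta$. By (2.2), we also have $\sigma^2=\varepsilon(r+\varepsilon)/(r(r+\rho))$. Therefore
$$Mm=-\frac{r+1}{r+\rho}+i\frac{r(r+1)\sigma}{\varepsilon(r+\varepsilon)},\qquad \omega=\frac{r\bigl(\rho-i(r+1)\sigma\bigr)}{r+\varepsilon},\qquad 2Kc=r+i\frac{r(r+1)\sigma}{\varepsilon}.\tag{2.6}$$
Since $M\varepsilon-r\eta=(r^2-\rho)/(r+\rho)=\rho r/(r+\varepsilon)$, a comparison of real and imaginary parts gives
$$\bar\omega=\eta+M\varepsilon(1+m).\tag{2.7}$$
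Conjugating gives the formula for $\omega$.

(iii) The second equality follows from (2.6) and (2.2). By (2.7) and (2.3),
$$\varepsilon(Mm-1)=\bar\omega-\frac{r+\varepsilon}r.$$
Part (i) gives $|\omega|=1$. Multiplying by $\omega$ and using (2.6), we obtain $\varepsilon\omega(Mm-1)=\varepsilon+i(r+1)\sigma=hc$. This is the first equality.

(iv) By (ii), $r+1+\rho-\mu=r+\delta+\bar\mu$. Using $M\delta=r+1$ and $(r+\rho)\eta=\varepsilon$, we find
$$\omega(r+1+\rho-\mu)=\eta(r+1+\rho-\mu)+\frac{M\varepsilon\mu}{\rho}(r+\delta+\bar\mu)=(M\varepsilon+\varepsilon+\eta)\Bigl(1+\frac{r\mu}\rho\Bigr).$$
Now apply (2.3). The last assertion is the conjugate of $(1+i\sigma)(r+\mu)=r+\rho$. ∎

Regard $\mathbb C$ as a real Hilbert space, and let $Az=az$ and $Bz=bz$. By Lemma 2.3(i), $A$ is $1$-inverse strongly monotone. The operator $B$ is linear and skew, hence maximal monotone. The only solution of (1.1) is $0$, and
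$$T_\lambda z=\mu(\lambda)z,\qquad R(z)^2=\gamma|z|^2.$$
We call this the *planar problem* of the pair $(\rho,r)$. By (2.5), no step contracts it more than the step $h$ does. The next lemma shows that inertia does not help either.

**Lemma 2.4.** *Apply (1.3) to the planar problem with $S=I$, $x_0=1$, and arbitrary $\lambda_n>0$, $\theta_n\ge0$. Then $|x_N|^2\ge\rho^N$ for every $N\ge1$.*

*Equality holds if and only if $\lambda_0=\dots=\lambda_{N-1}=h$ and $\theta_1=\dots=\theta_{N-1}=0$.*

*Proof.* Write $a=t+is$ and $b=iv$. For both types of pairs, $t=\varepsilon/h\le\frac12$ and $r>\frac12$. Hence $t^2\le t(1-t)=s^2$ and $v=s/r\le2s$. Consequently
$$|c|^2=t^2+(s+v)^2\le4s(s+v).\tag{2.8}$$

Consider the real linear functional $\ell(z)=\operatorname{Im}(c\bar z)$. For $z\ne0$ it equals $|z|^2\operatorname{Im}(c/z)$. Therefore
$$\ell(1)=s+v,\qquad \ell(1-\mu(\lambda))=v|1-\mu(\lambda)|^2,\qquad \ell\Bigl(1-\frac1{\mu(\lambda)}\Bigr)=s\Bigl|1-\frac1{\mu(\lambda)}\Bigr|^2.\tag{2.9}$$
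The set
$$D=\{q\in\mathbb C:\ v|1-q|^2\le\ell(1-q)\}$$
is a closed disc with $0$ in its interior. Its boundary is the circle $\mu(\mathbb R\cup\{\infty\})$. By (2.5), every point $q\notin\operatorname{int}D$ satisfies $|q|^2\ge\rho$, with equality only for $q=\mu(h)$.

We claim that $x_n\ne0$ and that $z_n=1-x_{n-1}/x_n$ satisfies $\ell(z_n)\ge0$. This holds for $n=0$, since $z_0=0$. Assume it for some $n$. Then $\ell(1+\theta_nz_n)>0$, so $y_n=(1+\theta_nz_n)x_n$ and $x_{n+1}$ are nonzero. Put
$$q_n=\frac{x_n}{y_n},\qquad d=1-q_n=\frac{\theta_nz_n}{1+\theta_nz_n},\qquad d'=1-\frac1{\mu(\lambda_n)}.$$
Then
$$\ell(d)=\frac{\theta_n\ell(z_n)+\theta_n^2|z_n|^2(s+v)}{|1+\theta_nz_n|^2}\ge(s+v)|d|^2.\tag{2.10}$$
Since $z_{n+1}=d+d'-dd'$, formulas (2.8)–(2.10) give
$$\ell(z_{n+1})\ge(s+v)|d|^2+s|d'|^2-|c|\,|d|\,|d'|\ge0.$$
This proves the claim. By (2.10), $q_n\in D$ for every $n$.

The definition of $y_{n+1}$ can be written as
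$$\mu(\lambda_n)=\frac1{1+\theta_{n+1}}\,\frac{y_{n+1}}{y_n}+\frac{\theta_{n+1}}{1+\theta_{n+1}}\,q_n.\tag{2.11}$$
The left side lies on $\partial D$, and $q_n\in D$. Hence $y_{n+1}/y_n\notin\operatorname{int}D$, and so $|y_{n+1}|^2\ge\rho|y_n|^2$. Also $y_0=1$ and $|x_N|^2\ge\rho|y_{N-1}|^2$. This proves the inequality.

Equality forces $\lambda_{N-1}=h$ and $y_{n+1}/y_n=\mu(h)$ for $n\le N-2$. If $q_n=1$ for such an $n$, then (2.11) and the strict convexity of $D$ give $\theta_{n+1}=0$ and $\lambda_n=h$, so that $q_{n+1}=1$. Induction from $q_0=1$ yields the stated parameters. The converse is clear. ∎

## 3 Main result

For $N\ge1$, take an admissible pair with $M=N$, and define
$$h_N=h,\qquad \tau_N=\sqrt{\gamma\rho^N}.\tag{3.1}$$

**Theorem 3.1.** *Consider (1.3) with $S=I$, and let $N\ge1$.*

(i) *Let $A$ be $L$-inverse strongly monotone, let $B$ be maximal monotone, and let $x^*$ solve (1.1). If $\theta_n=0$ and $\lambda_n=h_NL$ for all $n<N$, then*
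$$R(x_N)\le\frac{\tau_N}L\|x_0-x^*\|.$$

(ii) *There are linear operators $A,B$ of this kind on $\mathbb R^2$, with a unique solution $x^*$, and a point $x_0\ne x^*$, such that all choices of $\lambda_n>0$ and $\theta_n\ge0$ give*
$$R(x_N)\ge\frac{\tau_N}L\|x_0-x^*\|.$$
*The inequality is strict unless $\lambda_0=\dots=\lambda_{N-1}=h_NL$ and $\theta_1=\dots=\theta_{N-1}=0$.*

(iii) *As $N\to\infty$, we have $h_N\to4/3$ and $N\tau_N^2\to27/(16e)$.*

The parameter $\theta_0$ plays no role, because $x_{-1}=x_0$. Parts (i) and (ii) show that $h_N$ and $\tau_N$ do not depend on the admissible pair chosen.

We prove the upper bound in a stronger form, which we also need in Section 4.

**Proposition 3.2.** *Let $A,B,x^*$ be as in Theorem 3.1(i), and let $(\rho,r)$ be admissible. Let $N$ be an integer with $1\le N\le M$, and put $\kappa=N/M$. If $x_{k+1}=T_{hL}x_k$ for $0\le k<N$, then*
$$\kappa\,\frac{L^2R(x_N)^2}{\gamma}+(1-\kappa)\|x_N-x^*\|^2\le\rho^N\|x_0-x^*\|^2.\tag{3.2}$$

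*Proof.* Take $L=1$, and translate so that $x^*=0$. Subtracting $A(0)$ from $A$ and adding it to $B$ changes neither $T_h$ nor $R$. So we may assume that $A(0)=0\in B(0)$. Put $a_k=Ax_k$ for $0\le k\le N$, and
$$b_k=\frac{x_{k-1}-x_k}h-a_{k-1},\qquad1\le k\le N.\tag{3.3}$$
Then $b_k\in Bx_k$, and hence $R(x_N)\le\|a_N+b_N\|$.

*Step 1: a weighted sum of monotonicity inequalities.* Write $\Delta u_k=u_k-u_{k-1}$, and put
$$\nu_k=(M-k+1)\delta-\varepsilon,\qquad\kappa'=1+(1-\kappa)r/\rho.$$
For $k\le N$ we have $\nu_k\ge\delta-\varepsilon>0$. Define two symmetric bilinear forms on finite sequences:
$$E(\mathbf u,\mathbf v)=\kappa\langle u_N,v_N\rangle+\sum_{k=1}^N\rho^{N-k}\bigl[k\langle\Delta u_k,\Delta v_k\rangle+\nu_k\langle u_{k-1},v_{k-1}\rangle\bigr],$$
$$E'(\mathbf u,\mathbf v)=\kappa'\langle u_N,v_N\rangle+\sum_{k=2}^N\rho^{N-k}\bigl[(k-1)\langle\Delta u_k,\Delta v_k\rangle+\nu_k\langle u_{k-1},v_{k-1}\rangle\bigr].$$
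The hypotheses on $A$ and $B$ give $E(\mathbf a,\mathbf x-\mathbf a)\ge0$ and $E'(\mathbf b,\mathbf x)\ge0$, term by term. It therefore suffices to prove that
$$\Psi=K\bigl(\gamma\rho^N\|x_0\|^2-\kappa\|a_N+b_N\|^2-(1-\kappa)\gamma\|x_N\|^2\bigr)-rE(\mathbf a,\mathbf x-\mathbf a)-(r+\varepsilon)E'(\mathbf b,\mathbf x)$$
is nonnegative. We prove this for arbitrary vectors $x_k$ and $a_k$, with $b_k$ defined by (3.3).

For $1\le k\le N$, put
$$g_k=x_{k+1}-(1+\rho-\delta)x_k+\rho x_{k-1},$$
where the auxiliary vector $x_{N+1}$ is defined by $g_N=0$. For $0\le k\le N$, put
$$p_k=a_k-\frac{1-\eta}2\,x_k+\frac{M\varepsilon}{2\rho}\,x_{k+1}.$$
With $\Gamma=1+r\eta(\eta+\varepsilon)/\rho$, we claim the identity
$$\Psi=rE(\mathbf p,\mathbf p)-K\kappa\|\Delta p_N\|^2+\sum_{k=1}^{N-1}k\rho^{N-1-k}\Bigl[\frac\Gamma4\|g_k\|^2+r\langle g_k,\eta\Delta p_k-\varepsilon p_{k-1}\rangle\Bigr].\tag{3.4}$$
Both sides are linear combinations of inner products, so it is enough to prove (3.4) for scalar variables. Steps 2 and 3 do this. The two sides are then real quadratic forms, whose gradients we may evaluate at complex points.

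*Step 2: both gradients vanish at $x_k=\mu^k$, $a_k=a\mu^k$.* At this point $b_k=b\mu^k$, and Lemma 2.3(ii) gives $g_k=0$ and $p_k=0$. So the gradient of the right side of (3.4) vanishes.

For the left side, let $P_k$ and $P_k'$ be the coefficients of $u_k$ in $E(\mathbf u,\mathbf x)$ and $E'(\mathbf u,\mathbf x)$. By Lemma 2.3(ii) and $M\delta=r+1$,
$$P_k=\rho^{N-1-k}(r+1+\rho-\mu)\mu^k\quad(0\le k<N),\qquad P_N=\kappa(1-Mm)\mu^N,$$
$$P'_k=\rho^{N-1-k}(r+\bar\mu)\mu^k\quad(1\le k<N),\qquad P'_N=\bigl(\kappa'-(N-1)m\bigr)\mu^N.$$
Put $Z_k=(r+\varepsilon)\rho^{N-1-k}(r+\bar\mu)\mu^k$ and $Y=2K\kappa c\mu^N$. By Lemma 2.3(iii) and (iv),
$$r\omega P_k=Z_{k+1}\quad(0\le k<N),\qquad r\omega P_N=-Y,$$
$$(r+\varepsilon)P_k'=Z_k\quad(1\le k<N),\qquad (r+\varepsilon)P_N'+Y=Z_N.$$
The second line says that the derivative of $\Psi$ with respect to $b_k$, before (3.3) is substituted, is $-Z_k$. Since $\bar\mu=(1-h\bar a)/(1-hb)$, Lemma 2.3(iv) and (2.1) also give
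$$\frac{(1-h\bar a)Z_{k+1}}h=\frac{(1-hb)Z_k}h=2K\gamma\rho^{N-k}\mu^k.$$
Finally, $a=-\bar a\omega$ by Lemma 2.3(i), and $\bar c=\bar a-b$. After substituting (3.3), we obtain
$$\begin{aligned}
\partial_{a_k}\Psi&=-r\omega P_k+Z_{k+1}=0&&(k<N),\\
\partial_{a_N}\Psi&=-r\omega P_N-Y=0,\\
\partial_{x_0}\Psi&=2K\gamma\rho^N-(1-h\bar a)Z_1/h=0,\\
\partial_{x_k}\Psi&=\bigl[(1-hb)Z_k-(1-h\bar a)Z_{k+1}\bigr]/h=0&&(0<k<N),\\
\partial_{x_N}\Psi&=(1-hb)Z_N/h-\bar cY-2K(1-\kappa)\gamma\mu^N=0.
\end{aligned}$$

*Step 3: comparison of coefficients.* Use $x_0,\dots,x_N,p_0,\dots,p_N$ as independent variables. Let $\Theta$ be the difference of the two sides of (3.4). Setting $\mathbf x=0$ shows that $\Theta$ contains no monomial $p_jp_k$.

Call $x_jx_k$ *distant* if $|j-k|\ge2$. For $k<N$, call $p_kx_j$ distant if $j\notin\{k,k+1\}$. Call $p_Nx_j$ distant if $j\notin\{N-1,N\}$.

Put $u_k=x_k-2a_k=\eta x_k+(M\varepsilon/\rho)x_{k+1}-2p_k$. Then
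$$-E(\mathbf a,\mathbf x-\mathbf a)=\tfrac14\bigl(E(\mathbf u,\mathbf u)-E(\mathbf x,\mathbf x)\bigr).$$
For $1\le k\le N$, the quantities $u_{k-1}$ and $b_k$ involve only $p_{k-1},x_{k-1},x_k$. The quantities $u_N$ and $a_N$ involve only $p_N,x_{N-1},x_N$. Hence all distant monomials of $\Psi$ come from the terms
$$k\rho^{N-1-k}\Bigl[-\frac{r\rho}2u_{k-1}u_k+(r+\varepsilon)b_kx_{k+1}\Bigr],\qquad1\le k<N.$$
By (2.1) and (2.3), the distant monomials in this bracket have the following coefficients:
$$\begin{aligned}
p_kx_{k-1}:&\quad r\rho\eta,\\
p_{k-1}x_{k+1}:&\quad rM\varepsilon-r-\varepsilon=-r(\eta+\varepsilon),\\
x_{k-1}x_{k+1}:&\quad-\frac{r\eta M\varepsilon}2+(r+\varepsilon)\Bigl(\frac1h-\frac{1-\eta}2\Bigr)=\frac{\rho\Gamma}2.
\end{aligned}$$
They agree with the coefficients on the right side of (3.4). Thus $\Theta$ has no distant monomials.

It follows that each $\partial_{p_k}\Theta$ is a real linear combination of two consecutive variables $x_j,x_{j+1}$. By Step 2, it vanishes at $(\mu^j,\mu^{j+1})$. Since $\mu\notin\mathbb R$, it vanishes identically.

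So $\Theta$ is a tridiagonal quadratic form in $\mathbf x$. The derivative $\partial_{x_0}\Theta$ involves only $x_0$ and $x_1$, and it vanishes identically for the same reason. Then $\Theta$ does not involve $x_0$. Repeating the argument for $x_1,\dots,x_N$ gives $\Theta=0$. This proves (3.4).

*Step 4: positivity.* Put $Q_k=k\|\Delta p_k\|^2+\nu_k\|p_{k-1}\|^2$, so that
$$E(\mathbf p,\mathbf p)=\kappa\|p_N\|^2+\sum_{k=1}^N\rho^{N-k}Q_k.$$
Let $1\le k<N$. Then $M\ge2$, so the pair is of type (a). Lemma 2.2 gives $r\le2\rho$, $k\varepsilon\le1$ and $\nu_k\ge2\delta-\varepsilon\ge5\varepsilon$. Hence
$$\frac r\rho\Bigl(\eta^2+\frac{k\varepsilon^2}{\nu_k}\Bigr)\le\frac{r\eta^2}\rho+\frac25\le\Gamma.$$
Minimizing over $g_k$ and applying the Cauchy–Schwarz inequality, we get
$$\begin{aligned}
k\Bigl[\frac\Gamma4\|g_k\|^2+r\langle g_k,\eta\Delta p_k-\varepsilon p_{k-1}\rangle\Bigr]
&\ge-\frac{r^2k}\Gamma\|\eta\Delta p_k-\varepsilon p_{k-1}\|^2\\
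&\ge-\frac{r^2}\Gamma\Bigl(\eta^2+\frac{k\varepsilon^2}{\nu_k}\Bigr)Q_k\ \ge\ -r\rho Q_k.
\end{aligned}$$
Thus the terms with $k<N$ in (3.4) have a nonnegative sum.

Since $N=\kappa M$ and $\nu_N/\kappa\ge\delta-\varepsilon$, the remaining terms give
$$\begin{aligned}
\frac\Psi\kappa&\ge r\bigl(\|p_N\|^2+(\delta-\varepsilon)\|p_{N-1}\|^2\bigr)+(rM-K)\|\Delta p_N\|^2\\
&\ge\Bigl[r\Bigl(M+\frac{\delta-\varepsilon}{1+\delta-\varepsilon}\Bigr)-K\Bigr]\|\Delta p_N\|^2.
\end{aligned}$$
The last expression is nonnegative by (2.4). ∎

*Proof of Theorem 3.1.* Part (i) is Proposition 3.2 with $M=N$. Part (ii) follows from Lemma 2.4, because $R(x_N)^2=\gamma|x_N|^2$ on the planar problem.

For $N\ge2$, Lemma 2.2(iv) gives $1/(N+1)<\varepsilon\le1/N$. Hence $N\varepsilon\to1$, $\rho^N\to1/e$ and $r\to2$. By (2.1), $h\to4/3$ and $\gamma/\varepsilon\to27/16$. This proves (iii). ∎

**Remark 3.3.** The problem in Theorem 3.1(ii) is fixed before the parameters are chosen. The lower bound therefore applies to adaptive and random choices, however much they learn about $A$ and $B$. By Lemma 2.4, it also holds for $\min_{n\le N}R(x_n)$.

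The exclusion of the viscosity term is necessary. Halpern's iteration for $T_L$ has fixed point residual $O(1/N)$ [17], so anchoring can improve the order. We make no claim about negative inertia or relaxation parameters.

## 4 Applications and numerical examples

We now restore the outer mapping, and then return to the steps (1.2).

### 4.1 Forward–backward steps followed by a nonexpansive mapping

We define admissible pairs recursively, and denote the quantities of the $j$th pair by $\rho_j$, $\gamma_j$ and $\hat h_j$. Start with a pair of type (b), and put $\hat\tau_1^2=\gamma_1\rho_1=\tau_1^2$. For this pair,
$$\hat\tau_1^2=\frac{\varepsilon^2(r+1)(r+\rho)}{2r}<\frac89.$$
Along the pairs of type (a), $\gamma$ is continuous, equals $1$ at $\rho=\frac12$, and tends to $0$ as $\rho\to1$. So for each $j\ge2$ we can choose a pair of type (a), and define $\hat\tau_j$, such that
$$\gamma_j=\hat\tau_{j-1}^2,\qquad \hat\tau_j^2=\gamma_j\rho_j=\rho_j\hat\tau_{j-1}^2.\tag{4.1}$$

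**Theorem 4.1.** *Consider (1.3), and let $N\ge1$.*

(i) *Let $A,B,x^*$ be as in Theorem 3.1(i), and let $S:H\to H$ be nonexpansive with $Sx^*=x^*$. If $\theta_n=0$ and $\lambda_n=\hat h_{N-n}L$ for $0\le n<N$, then*
$$\min_{0\le n<N}R(w_n)\le\frac{\hat\tau_N}L\|x_0-x^*\|.$$

(ii) *There are linear mappings $A,B,S$ of this kind on $\mathbb R^{2N}$, with a unique solution $x^*$, and a point $x_0\ne x^*$, such that all choices of $\lambda_n>0$ and $\theta_n\ge0$ give*
$$\min_{0\le n<N}R(w_n)\ge\frac{\hat\tau_N}L\|x_0-x^*\|.$$

(iii) *As $N\to\infty$, we have $\hat h_N\to4/3$ and $N\hat\tau_N^2\to27/16$. In particular, $\hat\tau_N/\tau_N\to\sqrt e$.*

*Proof.* (i) We use induction on $N$. The case $N=1$ is Theorem 3.1(i). For $N\ge2$, apply Proposition 3.2 to one step with the $N$th pair. The left side of (3.2) is a convex combination, so at least one of the inequalities
$$R(w_0)^2\le\gamma_N\rho_N\|x_0-x^*\|^2,\qquad\|w_0-x^*\|^2\le\rho_N\|x_0-x^*\|^2$$
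holds. The first is the desired bound. The second gives $\|x_1-x^*\|^2\le\rho_N\|x_0-x^*\|^2$, since $S$ is nonexpansive and fixes $x^*$. In that case, the induction hypothesis for the remaining $N-1$ steps and (4.1) give the bound.

(ii) Number the coordinates of $\mathbb C^N$ from $0$ to $N-1$. Let $A$ and $B$ act diagonally, with the planar problem of the $(N-n)$th pair in coordinate $n$. Put
$$S(z_0,\dots,z_{N-1})=(0,z_0,\dots,z_{N-2}),\qquad x_0=(1,0,\dots,0).$$
By induction, $x_n$ is supported in the coordinates $0,\dots,n$. For $n\ge1$, the inertial step therefore multiplies coordinate $n$ of $x_n$ by $1+\theta_n\ge1$. By (2.5), coordinate $n$ of $w_n$ has squared modulus at least $\rho_{N-n}\cdots\rho_N$. Hence, by (4.1),
$$R(w_n)^2\ge\gamma_{N-n}\,\rho_{N-n}\cdots\rho_N=\hat\tau_N^2,\qquad0\le n<N.$$

(iii) By (4.1) and (2.1),
$$\frac1{\hat\tau_j^2}-\frac1{\hat\tau_{j-1}^2}=\frac{2rh}{(r+1)(r+\rho)},$$
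where the right side is evaluated at the $j$th pair. As a function of $\rho\in[\frac12,1]$, the right side is positive and continuous, with value $16/27$ at $\rho=1$. Thus $\hat\tau_j\to0$. Then $\gamma_j\to0$, and so $\rho_j\to1$. It follows that $\hat h_j\to4/3$ and that the increments above tend to $16/27$. ∎

**Remark 4.2.** The minimum over $n$ cannot be replaced by the last iterate. To see this, take $A=B=0$ in the first $N-1$ coordinates of the example above. Then $R(w_{N-1})\ge\tau_1$ for every $N$ and all parameters. Note also that Theorem 4.1 concerns only the residual of (1.1), and does not bound $\|x_n-Sx_n\|$.

### 4.2 Alternating steps and the step $4L/3$

The optimal step in Theorem 3.1 depends on $N$. The next result shows that the step $4L/3$, which does not, is asymptotically optimal, whereas steps centered at $L$ are not.

**Corollary 4.3.** *Consider (1.3) with $S=I$.*

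(i) *Let $A,B,x^*$ be as in Theorem 3.1(i). If $\theta_n=0$ and $\lambda_n=4L/3$ for all $n$, then for every $N\ge2$,*
$$L^2R(x_N)^2\le\frac{27}{16N}\Bigl(1-\frac1N\Bigr)^{N-1}\|x_0-x^*\|^2.\tag{4.2}$$
*The coefficient on the right is $(1+o(1))\tau_N^2$.*

(ii) *Let $\{\lambda_n\}\subset[L/2,2L]$ be a sequence whose arithmetic means tend to $L$, such as (1.2). For each $N\ge3$ there is a linear problem of the same kind on $\mathbb R^2$, with a unique solution $x^*\ne x_0$, such that all choices of $\theta_n\ge0$ give*
$$L^2R(x_N)^2\ge\frac{2+o(1)}{eN}\|x_0-x^*\|^2=\Bigl(\frac{32}{27}+o(1)\Bigr)\tau_N^2\|x_0-x^*\|^2.$$
*The $o(1)$ terms do not depend on $\{\theta_n\}$.*

*Proof.* (i) With $\lambda=4/3$, the vector
$$\frac{(I-\lambda A)x_{N-1}-(I-\lambda A)x_N}{\lambda}$$
belongs to $Ax_N+Bx_N$. By Lemma 2.1, $R(x_N)\le\|x_{N-1}-x_N\|/\lambda$. Theorem L with $\beta=3/4$ and $n=N-1$ now gives (4.2). The last assertion follows from Theorem 3.1(iii).

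(ii) Put $t=1/(2N)$ and $s=\sqrt{t(1-t)}$. On $\mathbb C$, take
$$Az=(t+is)z,\qquad Bz=i(t/s)z,\qquad x_0=1.$$
Then $R(z)^2\ge4t|z|^2$. The mapping $T_\lambda$ is multiplication by a number $\chi(\lambda)$, with
$$\operatorname{Re}\frac1{\chi(\lambda)}=\frac{1-\lambda t-\lambda^2t}{1-2\lambda t+\lambda^2t},\qquad|\chi(\lambda)|^2=\frac{1-2\lambda t+\lambda^2t}{1+\lambda^2t/(1-t)}.$$
For $\frac12\le\lambda\le2$ and $t\le\frac16$, the number $1/\chi(\lambda)$ belongs to
$$W=\{z:\ 0\le\operatorname{Re}z\le1,\ \operatorname{Im}z\ge0\}.$$

We show by induction that $x_{n-1}/x_n$ has real part at most $1$ and nonnegative imaginary part. This is clear for $n=0$. If it holds for $n$, then $\operatorname{Re}(y_n/x_n)\ge1$ and $\operatorname{Im}(y_n/x_n)\le0$. So $|y_n|\ge|x_n|$ and $x_n/y_n\in W$. Thus $x_n/x_{n+1}$ is a product of two elements of $W$, and it has the required properties.

Consequently
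$$|x_N|^2\ge\prod_{n<N}|\chi(\lambda_n)|^2=\exp\Bigl(-2t\sum_{n<N}\lambda_n+O(Nt^2)\Bigr).$$
The right side tends to $1/e$, and $4t=2/N$. ∎

### 4.3 Numerical examples

**Example 4.4.** Table 1 lists rounded solutions of (2.2) with $M=N$. The last column is the square root of the coefficient in (4.2).

**Table 1.** Optimal steps and optimal bounds for $S=I$

| $N$ | $\rho$ | $r$ | $h_N$ | $\tau_N$ | Bound for $4L/3$ |
|---|---|---|---|---|---|
| 1 | 0.369 | 0.776 | 1.585 | 0.722 | – |
| 2 | 0.634 | 1.247 | 1.436 | 0.523 | 0.650 |
| 3 | 0.735 | 1.444 | 1.399 | 0.434 | 0.500 |
| 5 | 0.827 | 1.634 | 1.372 | 0.342 | 0.372 |
| 10 | 0.908 | 1.802 | 1.352 | 0.245 | 0.256 |

With an outer mapping and $N=3$, recursion (4.1) gives the steps $1.382L$, $1.407L$ and $1.585L$, in this order, and $\hat\tau_3\approx0.541$.

**Remark 4.5.** These worst-case results do not conflict with the computations in [1]. The alternating steps performed best there in Examples 4.3, 4.5 and 4.8. In each of these examples $I-LA$ is a constant mapping, so one exact forward–backward step of length $L$ already solves the inclusion. Such examples naturally favor steps close to $L$.

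## 5 Conclusion

For the sum of an inverse strongly monotone operator and a maximal monotone operator, we have found the exact optimal worst-case residual of the inertial forward–backward method after any number of steps. The method is started at rest, has no viscosity or error terms, and may use any positive steps and any nonnegative inertia. Only a constant step without inertia attains the optimum, and this step tends to $4L/3$. With an outer nonexpansive mapping that fixes a solution, a one-step recursion gives the exact optimum for the best iterate, which is asymptotically larger by the factor $\sqrt e$.
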